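# Solvability of semi-affine variational inequalities under nearly quadratic growth, for almost every skew part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a strictly feasible semi-affine variational inequality on a closed convex set $K$ in a finite-dimensional Hilbert space, with an operator $T$ that is positive semidefinite plus on the recession cone of $K$. A theorem of Vu gives a solution when the negative part of $\langle Tx,x\rangle$ is $o(\|x\|)$ on $K$. We show that, for each fixed symmetric part of $T$ and almost every skew part, the bound $O(\|x\|^2/\ln^A\|x\|)$ with $A>4$ is enough. If the recession directions annihilated by the symmetric part form a polyhedral cone, any $A>2$ is enough, while $A=2$ is not. For semialgebraic $K$, no growth condition is needed outside a proper algebraic set of skew parts. We also give a criterion for an individual operator that strictly contains Vu's theorem.

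**Keywords:** Semi-affine variational inequality, solution existence, recession cone, positive semidefinite plus operator, generic solvability

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of finite dimension $n\ge2$, and let $K\subset\mathcal H$ be nonempty, closed and convex, with recession cone $C=0^+K$. Given a linear operator $T$ and $c\in\mathcal H$, the *semi-affine variational inequality* of Tam [1] is the problem

$$\text{find }x\in K\text{ such that }\langle Tx+c,y-x\rangle\ge0\quad\forall y\in K.$$

Its solution set is denoted by $\mathrm{Sol}(T,c,K)$. Write $T=S+M$ with $S^*=S$ and $M^*=-M$, and put $q(x)=\langle Sx,x\rangle=\langle Tx,x\rangle$. Vu [2, Theorem 3.2] proved that a solution exists under three conditions:

- **(P)** $q\ge0$ on $C$, and $Sv=0$ whenever $v\in C$ and $q(v)=0$;
- **(G)** $\liminf q(x)/\|x\|\ge0$ as $\|x\|\to\infty$ in $K$;
- **(F)** some $\bar x\in K$ satisfies $\langle T\bar x+c,v\rangle>0$ for all $v\in C\setminus\{0\}$.

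The first says that $T$ is positive semidefinite plus on $C$, and the last is strict feasibility.

On polyhedra and on cones, the settings of Lemke [3], Cao and Ferris [4], and Gowda and Seidman [5], condition (G) follows from (P). On other sets it is a real restriction, and [2, Example 4.2] shows that it cannot simply be deleted. The copositivity theorems of Gowda and Sossa [6], Ma, Zheng and Huang [7], and Hieu [8] cover nonlinear maps and do not need the "plus" property. For affine maps, however, they assume either that the homogeneous complementarity problem on $C$ has only the zero solution (the $R_0$-property), or a form of copositivity on $K$ that forces $q(x)\ge-O(\|x\|)$. The classical coercivity test [9, Proposition 2.2.3] forces the same linear bound.

Our aim is to go far beyond this linear bound. Consider the condition

- **(G$_A$)** there is $\beta>0$ such that $q(x)\ge-\beta\|x\|^2/(\ln\|x\|)^A$ for all $x\in K$ with $\|x\|\ge2$.

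Condition (P) alone gives $q(x)\ge-o(\|x\|^2)$ on $K$, so (G$_A$) asks only for a logarithmic rate. Theorem 3.1 shows that, for each fixed $S$ and almost every $M$, condition (G) can be replaced by (G$_A$) with $A>4$. If $C\cap\ker S$ is polyhedral, $A>2$ suffices, and this range is sharp.

Generic results such as those in [8] perturb the whole operator to reach the $R_0$-property. Here the form $q$ is held fixed, so no coercivity is gained, and the $R_0$-property may fail for every $M$.

Section 2 prepares the tools. Section 3 proves the main theorem, two corollaries, and a criterion for a single operator. Section 4 contains examples on scope and sharpness, and Section 5 concludes.

## 2. Notations and preliminary results

Let $\mathcal M$ be the space of skew-adjoint operators on $\mathcal H$, and let $\mathcal M_\rho=\{M\in\mathcal M:\|M\|\le\rho\}$. Lebesgue measure is written $|\cdot|$, and $\mathbb B(a,r)$ is a closed ball. Put $Z=C\cap\ker S$. Besides König's infinity lemma, we use the following classical facts.

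- *Hartman–Stampacchia* [10]. A variational inequality with a continuous map on a nonempty compact convex set has a solution.
- *Browder* [11], [12]. Let $X\subset\mathcal H$ be nonempty, compact and convex, and let $f:[a,b]\times X\to X$ be continuous. Then $\{(t,x):f(t,x)=x\}$ has a connected subset that projects onto $[a,b]$.
- *Šura-Bura* [13]. A compact component of a locally compact Hausdorff space lies in a compact open set.
- *Maximal inequality* [14]. For a finite Borel measure $\mu$ on $\mathbb R^m$, the function $\mu^*(a)=\sup_{r>0}\mu(\mathbb B(a,r))/|\mathbb B(a,r)|$ satisfies $|\{\mu^*>t\}|\le c_m\mu(\mathbb R^m)/t$.
- *Hoffman* [15]. The distance from a point to the solution set of a consistent finite linear system is at most a constant times the largest violation at that point.

When (F) holds, we fix $\bar x$ as in (F) and set
$$B=\{x\in K:\langle Tx+c,x-\bar x\rangle\le0\}.$$
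The first lemma extracts the argument of [2].

**Lemma 2.1.** *Assume* (P) *and* (F). *Every cluster point of $x/\|x\|$, as $\|x\|\to\infty$ in $B$, lies in $Z$. Moreover, there is $\gamma>0$ such that $q(x)\le-\gamma\|x\|$ for all $x\in B$ of sufficiently large norm. In particular, $B$ is bounded if* (G) *holds or $Z=\{0\}$.*

*Proof.* Let $x_i\in B$, $\|x_i\|\to\infty$ and $x_i/\|x_i\|\to v$. Then $v\in C$, and
$$q(x_i)\le\langle Tx_i+c,\bar x\rangle-\langle c,x_i\rangle.$$
Division by $\|x_i\|^2$ gives $q(v)\le0$. Hence $Sv=0$, that is, $Tv=-T^*v$. Division by $\|x_i\|$ then gives $\limsup q(x_i)/\|x_i\|\le-\langle T\bar x+c,v\rangle<0$. The assertions follow by compactness of the unit sphere. □

If $C=\{0\}$, then $K$ is compact and our existence statements are immediate. If $C$ contains a line, (F) never holds. In the proofs we therefore assume that $C$ is nonzero and pointed. We also assume $0\in K$. This is allowed because a translation replaces $c$ by $c+Tx_0$, translates $B$, and preserves (P), (F) and (G$_A$).

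Fix a unit vector $e$ such that the *height* $h(x)=\langle e,x\rangle$ is positive on $C\setminus\{0\}$. For $r>0$, the set $K^r=\{x\in K:h(x)\le r\}$ is compact. For $h(x)>0$, write $\hat x=x/h(x)$. For integers $k\ge0$, put
$$D_k=\{\xi:h(\xi)=1,\ 2^k\xi\in K\},\qquad D=\{v\in C:h(v)=1\}.$$
These sets are compact and convex, and $D\subset D_{k+1}\subset D_k$. If $x\in K$ and $h(x)\ge2^k$, then $\hat x\in D_k$. Let $R=\max_{\xi\in D_0}\|\xi\|$. For $a\in\mathcal H$, define $J_a\in\mathcal M$ by
$$J_ax=\langle a,x\rangle e-h(x)a.$$

In place of an exceptional family we need a connected set of solutions of truncated problems, obtained by continuation as in Eaves [16]. Put
$$E_k=\{x\in K:h(x)\ge2^k,\ x\in\mathrm{Sol}(T,c,K^{h(x)})\}.$$

**Lemma 2.2.** *Suppose that $\mathrm{Sol}(T,c,K)$ is empty or has an unbounded connected component. Then, for all large $k$, the closed set $E_k$ has an unbounded component $\Gamma_k$ that contains a point of height $2^k$.*

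*Proof.* For $0<r<r'$ we have $(r/r')K^{r'}\subset K^r\subset K^{r'}$. Hence the projection $\Pi_r(y)$ of $y$ onto $K^r$ is jointly continuous in $(r,y)$. The set $\mathrm{Sol}(T,c,K^r)$ consists of the fixed points of $f(r,x)=\Pi_r(x-Tx-c)$, so $E_k$ is closed.

Let $k$ be such that all components of $E_k$ that meet $\{h=2^k\}$ are bounded. By Šura-Bura's theorem, the compact set $E_k\cap\{h=2^k\}$ lies in a compact, relatively open subset $U$ of $E_k$.

Choose $r>2^k$ larger than all heights in $U$, and apply Browder's theorem to $f$ on $[2^k,r]\times K^r$. Suppose that $h(x)=t$ throughout the resulting connected set of pairs $(t,x)$. Then $E_k$ has a connected subset meeting both $U$ and $E_k\setminus U$, which is impossible. So $h(x)<t$ for some pair, and this $x$ belongs to $\mathrm{Sol}(T,c,K)$ by convexity.

Furthermore, $\mathrm{Sol}(T,c,K)$ is covered by the disjoint closed sets $K^{2^k}\cup U$ and $E_k\setminus U$. Hence each of its components that meets $K^{2^k}$ is bounded. Under the hypothesis of the lemma, these two conclusions can hold together for only finitely many $k$. □

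Let $X\subset D_0$ be nonempty, compact and convex. For $s>0$, put
$$\Sigma(X,T,s)=\{\xi\in X:\langle T\xi,\eta-\xi\rangle\ge-s^2\ \ \forall\eta\in X\}.$$
Let $L(X,T)$ be the supremum, over all $s>0$, of the number of points that can be chosen in $\Sigma(X,T,s)$ at mutual distances at least $4s$. If $L(X,T)$ is finite, then for every $s$ the set $\Sigma(X,T,s)$ is covered by at most $L(X,T)$ closed balls of radius $4s$.

The next proof applies the maximal inequality to a normal map in the sense of Robinson [17].

**Lemma 2.3.** *For each self-adjoint $S$ and each $\rho>0$, there is a constant $\Lambda_0$, independent of $X$, such that*
$$|\{M\in\mathcal M_\rho:L(X,S+M)>t\}|\le\Lambda_0/t\qquad\forall t>0.$$

*Proof.* For each integer $i$, the set $\{M:L(X,S+M)\ge i\}$ is the projection of a $\sigma$-compact set. So $L$ is a Borel function of $M$.

Let $Q$ be the orthogonal projection onto $e^\perp$. Each $M\in\mathcal M_\rho$ splits as $M=M_0+J_a$, where $M_0=QMQ$ and $a=-Me\in e^\perp$, both of norm at most $\rho$. Fix $M_0$, and put $T_0=Q(S+M_0)$ and $\ell=1+\|S\|+\rho$. Then $QT\xi=T_0\xi-a$ whenever $h(\xi)=1$.

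With $\Pi$ the projection onto $X$, define
$$G:e+e^\perp\to e^\perp,\qquad G(p)=T_0\Pi p+p-\Pi p.$$
This map is $\ell$-Lipschitz and satisfies $\|G(p)-p\|\le\ell R$. Using $(n-1)$-dimensional measure, let
$$\mu(Y)=|G^{-1}(Y\cap\mathbb B(0,\rho+2\ell))|.$$
The measure $\mu$ does not depend on $a$, and its mass is bounded independently of $X$ and $M_0$.

Let $s\le1$ and $\xi\in\Sigma(X,T,s)$, and put $p=\xi-QT\xi$. The projection inequality $\langle p-\Pi p,\xi-\Pi p\rangle\le0$ gives
$$\|\xi-\Pi p\|^2\le\langle T\xi,\xi-\Pi p\rangle\le s^2.$$
Since $G(p)-a=(T_0-I)(\Pi p-\xi)$, the map $G$ sends the ball of radius $s$ about $p$ into $\mathbb B(a,2\ell s)$.

Points $\xi$ at mutual distances at least $4s$ give points $p$ at mutual distances at least $2s$, so the corresponding open balls are disjoint. Their number is therefore at most $(2\ell)^{n-1}\mu^*(a)$. For $s>1$, the number of such points is at most a constant $N_0$ depending on $n$ and $R$. Thus
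$$L(X,T)\le\max\{N_0,(2\ell)^{n-1}\mu^*(a)\}.$$
Apply the maximal inequality in $a$ and integrate over $M_0$. □

For $X$ as above and $M\in\mathcal M$, put
$$V(X,M)=\{v\in X:\langle Mv,\eta\rangle\ge0\ \ \forall\eta\in X\}.$$

**Lemma 2.4.** *Fix $X$, $S$ and $b>1$. For almost every $M$, the set $V(X,M)$ is a single point and $\sum_{j\ge1}j^{-b}L(D_j,S+M)<\infty$.*

*Proof.* Since $\langle Mv,v\rangle=0$, the set $V(X,M)$ is nonempty by the Hartman–Stampacchia theorem. It is convex and lies in every $\Sigma(X,M,s)$. So it is a single point when $L(X,M)<\infty$, which holds almost everywhere by Lemma 2.3 with $S=0$.

Write $L_j=L(D_j,S+M)$. By Lemma 2.3 and the Borel–Cantelli lemma, for almost every $M\in\mathcal M_\rho$ all $L_j$ are finite and $L_j\le j^b$ for large $j$. Also,
$$\int_{\mathcal M_\rho}\min\{L_j,j^b\}\,dM\le|\mathcal M_\rho|+\Lambda_0b\ln j.$$
Hence $\sum_j j^{-b}\min\{L_j,j^b\}$ is integrable on each $\mathcal M_\rho$, and the claim follows. □

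## 3. Main results

The proof of the main theorem rests on two further lemmas. The first compares points of $E_k$ with feasible points of smaller height. Put $X_0=D\cap\ker S$.

**Lemma 3.1.** *Assume* (P) *and* (F). *There are $k_0\geq1$ and $\Lambda>0$ such that every $x\in E_{k_0}$ lies in $B$ and satisfies*
$$q(\hat x)\le-\gamma/h(x)<0,\tag{1}$$
$$\langle T\hat x,\eta\rangle\ge-\Lambda|q(\hat x)|\quad\text{whenever }\eta\in D_j\text{ and }h(x)\le2^{j+2}.\tag{2}$$
*If $v\in X_0$ and $z(\eta)=\langle M\eta,v\rangle$, then for the same $x$ and $\eta$,*
$$z(\hat x)\ge-\Lambda|q(\hat x)|,\qquad z(\eta)-z(\hat x)\le\Lambda|q(\hat x)|+\|T\|\,\|\hat x-v\|\,\|\eta-\hat x\|.\tag{3}$$
*Every cluster point of $\hat x$, as $h(x)\to\infty$ in $E_{k_0}$, belongs to $V(X_0,M)$.*

*Proof.* If $2^{k_0}\ge h(\bar x)$, the test point $\bar x$ shows that $E_{k_0}\subset B$. Lemma 2.1 gives (1) when $k_0$ is large.

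For $\eta$ as in (2), the point $y=\frac14h(x)\eta$ lies in $K^{h(x)}$. Testing with $y$ gives $\langle T\hat x+c/h(x),\eta-4\hat x\rangle\ge0$. Therefore
$$\langle T\hat x,\eta\rangle\ge4q(\hat x)-5R\|c\|/h(x),$$
and (1) yields (2) with $\Lambda=4+5R\|c\|/\gamma$.

Since $D\subset D_j$ for all $j$, we may take $\eta=v$ in (2). This is the first inequality in (3). As $Sv=0$, we have the identity
$$\langle T\hat x,\eta\rangle=z(\hat x)-z(\eta)+q(\hat x)+\langle T(\hat x-v),\eta-\hat x\rangle.$$
Together with (1) and (2), it gives the second inequality.

Finally, the cluster points lie in $X_0$ by Lemma 2.1. Passing to the limit in (2) with $\eta\in X_0$ shows that they lie in $V(X_0,M)$. □

Now let $X\subset D$ be nonempty, compact and convex, and let $W\supset X$ be a linear subspace. Let $\mathcal U$ be the set of $M$ for which $V(X,M)$ is a single point $v(M)$. For $M\in\mathcal U$, define
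$$\phi_M(\eta)=\langle M\eta,v(M)\rangle-\|\eta-v(M)\|^2,\qquad g_k(M)=\max_{\eta\in D_k}\phi_M(\eta)\ge0.$$
Call $M\in\mathcal U$ *critical for $(X,W)$* if there are $\theta>1$ and points $\xi_k\in D_k$ such that $\varepsilon_k=\operatorname{dist}(\xi_k,W)\to0$ and, for all large $k$,
$$\varepsilon_k>0,\qquad g_k(M)\le\varepsilon_k^\theta,\qquad\phi_M(\xi_k)\ge-\varepsilon_k^\theta.\tag{4}$$

**Lemma 3.2.** *The operators that are critical for $(X,W)$ form a null set.*

*Proof.* The map $V(X,\cdot)$ has closed graph and values in the compact set $X$. Hence $\mathcal U$ is a Borel set, and $v(\cdot)$ and $g_k$ are continuous on it. Lowering $\theta$ preserves (4) for large $k$, so it suffices to treat one rational $\theta>1$. We may assume $W\ne\mathcal H$.

Let $\mathcal P$ consist of an orthonormal basis of $W^\perp$ together with the negatives of its elements. For $p\in\mathcal P$, the operator $J_p$ is nonzero and its bilinear form vanishes on $W\times W$. So for $M\in\mathcal U$ and $t\in\mathbb R$,
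$$M+tJ_p\in\mathcal U,\qquad v(M+tJ_p)=v(M),\qquad\phi_{M+tJ_p}(\eta)=\phi_M(\eta)+t\langle p,\eta\rangle.$$
In particular, $t\mapsto g_k(M+tJ_p)$ is finite and convex.

Put $\sigma=1-1/\theta$ and $\kappa=(2^\sigma-1)/(4n)$. Fix $\tau>0$ and define
$$\psi_k=\min\{g_k^\sigma,\tau\},\qquad Y_{k,p}=\{M\in\mathcal U:\psi_k(M+tJ_p)-\psi_k(M)>\kappa t\text{ for some }t>0\}.$$
The set $Y_{k,p}$ is relatively open in $\mathcal U$.

On each line in $\mathcal U$ parallel to $J_p$, the function $\psi_k$ is continuous and quasiconvex, with values in $[0,\tau]$. Its total variation is therefore at most $2\tau$. The maximal inequality for its variation measure shows that $Y_{k,p}$ meets the line in a parameter set of measure at most $4c_1\tau/\kappa$. By Fubini's theorem,
$$\Big|\mathcal M_\rho\cap\bigcup_{p\in\mathcal P}Y_{k,p}\Big|\le\Lambda'\tau,\tag{5}$$
where $\Lambda'$ is independent of $k$ and $\tau$.

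Suppose that $M$ satisfies (4). Choose $p\in\mathcal P$ with $\langle p,\xi_k\rangle\ge\varepsilon_k/n$, and let $t=3n\varepsilon_k^{\theta-1}$. Then
$$g_k(M+tJ_p)\ge-\varepsilon_k^\theta+t\varepsilon_k/n=2\varepsilon_k^\theta.$$
Once $2^\sigma\varepsilon_k^{\theta-1}\le\tau$, it follows that
$$\psi_k(M+tJ_p)-\psi_k(M)\ge(2^\sigma-1)\varepsilon_k^{\theta-1}>\kappa t.$$
Thus $M\in\bigcup_pY_{k,p}$ for all large $k$. By (5) and Fatou's lemma, the set of such $M$ in $\mathcal M_\rho$ has outer measure at most $\Lambda'\tau$. Let $\tau\to0$. □

We can now prove the main result.

**Theorem 3.1.** *Let $K\subset\mathcal H$ be nonempty, closed and convex, and let $S$ be a self-adjoint operator satisfying* (P) *and* (G$_A$). *Assume that*

(a) *$A>4$, or*

(b) *$A>2$ and the cone $Z=0^+K\cap\ker S$ is polyhedral.*

*Then there is a null set $\mathcal N\subset\mathcal M$, independent of $c$, with the following property. If $T=S+M$ with $M\in\mathcal M\setminus\mathcal N$, and $c$ satisfies* (F), *then $\mathrm{Sol}(T,c,K)$ is nonempty and its connected components are compact.*

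*If* (G) *holds, one can take $\mathcal N=\varnothing$.*

*Proof.* If (G) holds or $Z=\{0\}$, then $B$ is bounded. So $E_k$ is empty for large $k$, and Lemma 2.2 gives the conclusion for every $M$. Assume from now on that $Z\ne\{0\}$.

*Step 1: the null set.* Choose $\lambda\in(0,1)$ with $b=(1-\lambda)A/2>1$. In case (a) we can and do take $\lambda>1/2$. Consider the following finitely many pairs $(X,W)$:

- in case (a), the pair $(X_0,\ker S)$;
- in case (b), the pairs $(D\cap\Phi,\operatorname{span}\Phi)$, where $\Phi$ is a nonzero face of $Z$, including $Z$ itself.

Let $\mathcal N$ consist of all $M$ that, for one of these pairs, are critical or violate the conclusion of Lemma 2.4. By Lemmas 2.4 and 3.2, $\mathcal N$ is null.

Let $M\notin\mathcal N$, assume (F), and suppose that the conclusion fails. Take $\Gamma_k$ from Lemma 2.2, for large $k\ge k_0$. Write $V(X_0,M)=\{v\}$, $z(\eta)=\langle M\eta,v\rangle$ and $L_j=L(D_j,T)$. By Lemma 3.1,
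$$\hat x\to v\quad\text{as }h(x)\to\infty,\ x\in E_{k_0}.\tag{6}$$

In case (a), take the only pair $(X,W)$. In case (b), take the pair whose face $\Phi$ contains $v$ in its relative interior. In both cases $V(X,M)=\{v\}$ and $W\subset\ker S$. Put
$$\varepsilon_k=\sup_{x\in\Gamma_k}\operatorname{dist}(\hat x,W),\qquad\delta_k=\sup_{x\in\Gamma_k}\|\hat x-v\|.$$
By (1) and (6), we have $0<\varepsilon_k\le\delta_k\to0$. Since $\Gamma_k$ is closed, (6) also shows that $\varepsilon_k$ is attained, say at $\hat x=\xi_k\in D_k$.

We shall show that $M$ is critical for $(X,W)$. Below, constants and the symbol $\lesssim$ may depend on $K,T,c$, but not on $k$, $j$ or the points considered.

*Step 2: a chain to infinity.* Let $j\ge k$, and let $x\in\Gamma_k$ satisfy $2^j\le h(x)\le2^{j+1}$. From $W\subset\ker S$ we get $|q(\hat x)|\le\|S\|\varepsilon_k^2$. From (1) and (G$_A$) we get $|q(\hat x)|\lesssim j^{-A}$. Hence, for a suitable constant $\Lambda_1$,
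$$\Lambda|q(\hat x)|\le s_j^2,\qquad\text{where }s_j=\Lambda_1\min\{\varepsilon_k,j^{-A/2}\}.$$
By (1) and (2), $\hat x\in\Sigma(D_j,T,s_j)$.

It follows that $\Gamma_k\cap\{2^j\le h\le2^{j+1}\}$ is a union of at most $L_j$ nonempty compact sets, on each of which $\hat x$ varies by at most $8s_j$. Call these sets the *cells of level $j$*. The choice of $\mathcal N$ gives
$$\sum_{j\ge k}L_js_j\le\Lambda_1\varepsilon_k^\lambda\sum_{j\ge1}j^{-b}L_j\lesssim\varepsilon_k^\lambda.\tag{7}$$

Join two cells when they intersect. The cells form a locally finite closed cover of the connected unbounded set $\Gamma_k$, so the resulting graph is connected and infinite. A cell meets only cells of the same or an adjacent level, so the graph is locally finite. By König's lemma, every cell starts an infinite path $P_0,P_1,\dots$ without repeated cells.

Given $x\in\Gamma_k$, choose such a path with $x\in P_0$. Put $x_0=x$ and pick $x_{i+1}\in P_i\cap P_{i+1}$. Let $j_i$ be the level of $P_i$. Each level $j$ occurs at most $L_j$ times, so $j_i\to\infty$ and $\hat x_i\to v$.

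Both $x_i$ and $x_{i+1}$ lie in $P_i$, so $\|\hat x_{i+1}-\hat x_i\|\le8s_{j_i}$. Next, apply (3) to the point $x_{i+1}$ with $\eta=\hat x_i\in D_{j_i}$. Since $s_j\le\Lambda_1\delta_k$, this gives
$$z(\hat x_i)-z(\hat x_{i+1})\le s_{j_i}^2+8\|T\|\delta_ks_{j_i}\lesssim\delta_ks_{j_i}.$$
Sum both estimates over $i$, using (7) and $z(v)=0$. As $x\in\Gamma_k$ was arbitrary,
$$\delta_k\lesssim\varepsilon_k^\lambda,\qquad z(\hat x)\lesssim\delta_k\varepsilon_k^\lambda\quad\forall x\in\Gamma_k.\tag{8}$$

*Step 3: estimates for $\phi_M$.* Take $x\in\Gamma_k$ of height $2^k$. For every $\eta\in D_k$, inequality (3) gives
$$\phi_M(\eta)\le z(\hat x)+\Lambda\|S\|\varepsilon_k^2+\|T\|\delta_k(\delta_k+\|\eta-v\|)-\|\eta-v\|^2.$$
Maximize the right side over $\|\eta-v\|$. Using (8) and $\varepsilon_k^2\le\delta_k^2\lesssim\delta_k\varepsilon_k^\lambda$, we obtain the first bound in
$$g_k(M)\lesssim\delta_k\varepsilon_k^\lambda,\qquad-\phi_M(\xi_k)\lesssim\delta_k\varepsilon_k^\lambda.\tag{9}$$
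The second holds because $-\phi_M(\xi_k)\le\Lambda\|S\|\varepsilon_k^2+\delta_k^2$ by (3).

*Step 4: conclusion.* In case (a), (8) gives $\delta_k\varepsilon_k^\lambda\lesssim\varepsilon_k^{2\lambda}$, and $2\lambda>1$.

In case (b), $X_0$ is a polytope. Let $\eta_1,\dots,\eta_m$ be its vertices. Then $v$ is the only solution of the finite linear system
$$\xi\in Z,\qquad h(\xi)=1,\qquad\langle M\xi,\eta_l\rangle\ge0\quad(1\le l\le m).$$
Let $x\in\Gamma_k$ with $k$ large. Since $\delta_k\to0$ and $v$ is relatively interior to $\Phi$, the orthogonal projection of $\hat x$ onto $W$ lies in $\Phi$. So $\operatorname{dist}(\hat x,Z)\le\varepsilon_k$. By (2),
$$\langle M\hat x,\eta_l\rangle=\langle T\hat x,\eta_l\rangle\ge-\Lambda\|S\|\varepsilon_k^2.$$
Hoffman's bound gives $\delta_k\lesssim\varepsilon_k$, and hence $\delta_k\varepsilon_k^\lambda\lesssim\varepsilon_k^{1+\lambda}$.

In both cases, (9) implies (4) for some $\theta>1$. Thus $M$ is critical, which contradicts $M\notin\mathcal N$. □

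On semialgebraic sets the growth condition disappears.

**Corollary 3.1.** *Let $K$ also be semialgebraic, and let $S$ satisfy* (P). *There is a nonzero polynomial $\pi$ on $\mathcal M$ such that $\mathrm{Sol}(S+M,c,K)$ is nonempty and compact whenever $\pi(M)\ne0$ and* (F) *holds.*

*Proof.* We use standard facts from [18]. The function
$$\omega(r)=\sup\big(\{0\}\cup\{-q(x)/\|x\|^2:x\in K,\ \|x\|\ge r\}\big)$$
is semialgebraic, and it tends to $0$ as $r\to\infty$ by (P). Hence it decays like a negative power of $r$ or faster, so (G$_5$) holds and Theorem 3.1 applies. A semialgebraic solution set has finitely many components, so compact components make it compact.

By the Tarski–Seidenberg theorem, the set of $M$ for which the conclusion fails for some $c$ satisfying (F) is semialgebraic. Being null, it lies in the zero set of a nonzero polynomial. □

The next corollary determines the solvable vectors $c$ up to the boundary of a convex set. Let $C^*=\{y:\langle y,v\rangle\ge0\ \forall v\in C\}$.

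**Corollary 3.2.** *In Theorem 3.1, suppose that $K$ contains no line and $M\notin\mathcal N$. Then*
$$\operatorname{int}(C^*-TK)\subset\{c:\mathrm{Sol}(T,c,K)\ne\varnothing\}\subset C^*-TK.$$

*Proof.* Condition (F) means $c\in\operatorname{int}C^*-TK$. This open convex set is dense in $C^*-TK$, so it is the interior of the latter. This gives the first inclusion. For the second, test a solution $x$ with $x+v$, where $v\in C$. □

For a prescribed operator, the inequalities of Lemma 3.1 give an explicit test with no exceptional set.

**Theorem 3.2.** *Assume* (P) *and* (F). *Suppose there are $v\in C\setminus\{0\}$, $\alpha\in[0,1)$ and $\beta>0$ such that the set*
$$\Omega=\{x:\operatorname{dist}(x,\mathbb R_+v)\le\beta(1+\|x\|)^\alpha\}$$
*contains $B$, and*
$$\sup_{y\in K\cap\Omega}\frac{\langle Ty+c,v\rangle}{(1+\|y\|)^{2\alpha-1}}=\infty.\tag{10}$$
*Then $\mathrm{Sol}(T,c,K)$ is nonempty and its connected components are compact.*

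*Proof.* The hypotheses survive a translation if $\beta$ is enlarged. So assume $0\in K$, and scale $v$ so that $h(v)=1$. Then
$$\|\hat y-v\|\lesssim h(y)^{\alpha-1}\qquad\text{for }y\in K\cap\Omega\text{ with }h(y)\ge1.$$

Suppose that the conclusion fails. For large $k$, Lemma 2.2 gives $x_k\in E_k\subset B\subset\Omega$ with $h(x_k)=2^k$. Then $\hat x_k\to v$, so $v\in X_0$ by Lemma 3.1. By (1),
$$2^{-k}\lesssim|q(\hat x_k)|\le\|S\|\,\|\hat x_k-v\|^2\lesssim4^{(\alpha-1)k}.$$
This forces $\alpha\ge1/2$.

Applying (3) to $x_{k+1}$ with $\eta=\hat x_k$ gives $z(\hat x_k)-z(\hat x_{k+1})\lesssim4^{(\alpha-1)k}$. Summing the geometric series, we get $z(\hat x_k)\lesssim4^{(\alpha-1)k}$.

Now let $y\in K\cap\Omega$ satisfy $2^k\le h(y)<2^{k+1}$. Applying (3) to $x_k$ with $\eta=\hat y$ yields
$$\langle Ty,v\rangle=h(y)z(\hat y)\lesssim\|y\|^{2\alpha-1}.$$
Since $2\alpha-1\ge0$ and each $K^r$ is compact, this contradicts (10). □

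**Remark 3.1.** For unbounded $K$, Theorem 3.2 contains [2, Theorem 3.2]. Under (G) the set $B$ is bounded, so we may take $\alpha=0$, any $v\in C\setminus\{0\}$, and $\beta$ large. The points $y=\bar x+tv$ then verify (10), because $\langle Ty+c,v\rangle\ge\langle T\bar x+c,v\rangle>0$.

## 4. Examples

The first example gives solvable problems that are not covered by the results discussed in Section 1.

**Example 4.1.** In $\mathbb R^{n-1}\times\mathbb R$, let
$$K=\{(u,t):t\ge\|u\|^p\},\qquad T(u,t)=(Nu-tw,\langle w,u\rangle),$$
where $p>1$, $N$ is any matrix, and $w\ne0$. Here $C=\mathbb R_+v$ with $v=(0,1)$, and $Sv=0$. So (P) holds.

At $y=(sw,s^p\|w\|^p)\in K$ we have $\langle Ty+c,v\rangle=s\|w\|^2+c_n$, which grows like $\|y\|^{1/p}$ as $s\to\infty$. Thus (F) holds for every $c$. With $\alpha=1/p$ and $\beta=1$ we have $K\subset\Omega$, and (10) holds because $\alpha>2\alpha-1$. By Theorem 3.2, the problem is solvable for every $c$.

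Now take $N=-I$ and $1<p<2$. Along the boundary of $K$, we have $q(x)/\|x\|\to-\infty$, and $\langle Tx+c,x-x_0\rangle\to-\infty$ for each fixed $x_0$. So (G), copositivity on $K$ and the coercivity test all fail. The $R_0$-property fails for every skew part, since $Tv\in C^*$ and $\langle Tv,v\rangle=0$.

The second example, a variant of [2, Example 4.2], shows that an exceptional set cannot be avoided.

**Example 4.2.** In Example 4.1 take $p=2$ and $N=-I$, but let $w=0$. Let $c=(c',\frac12)$ with $c'\ne0$. Then (P) and (F) hold, and $q(x)\ge-\|x\|$ on $K$.

Since $Tx+c\ne0$, a solution must lie on the boundary of $K$, with $Tx+c=(c'-u,\frac12)$ a multiple of the inner normal $(-2u,1)$. This forces $c'=0$, so there is no solution.

Hence $\mathcal N$ may be nonempty in Theorem 3.1. In addition, the ratio in (10) equals $\frac12$ here for $\alpha=\frac12$. So the infinite supremum in (10) cannot be replaced by a positive one.

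The last example shows that the range $A>2$ in Theorem 3.1(b) is optimal.

**Example 4.3.** In $\mathbb R^2$, let
$$K=\{(u,t):u\ge1,\ t\ge u\ln u\},\qquad S(u,t)=(-u,0),\qquad M(u,t)=(-wt,wu),$$
with $c=0$ and $0<w<1$. Then $C=Z=\mathbb R_+(0,1)$ is polyhedral, and (P) and (F) hold.

Let $x=(u,t)\in K$ with $\|x\|\ge2$. If $u^2\le\|x\|$, then $u^2\le\|x\|^2/\ln^2\|x\|$. Otherwise $u\le t/\ln u\le2\|x\|/\ln\|x\|$. So (G$_2$) holds with $\beta=4$.

Suppose that $(u,t)$ is a solution. The second component of $Tx$ is $wu>0$, so $t=u\ln u$. Testing with $(u',u'\ln u')$ and letting $u'\downarrow u$ gives
$$0\le(-u-wu\ln u)+wu(1+\ln u)=(w-1)u,$$
which is false. Thus the problem has no solution for an open set of skew parts.

## 5. Conclusions

Under (P) and (F), the linear bound (G) can be relaxed to the nearly quadratic bound (G$_A$), for each fixed symmetric part and almost every skew part. Every $A>4$ works on arbitrary closed convex sets. When $0^+K\cap\ker S$ is polyhedral, the admissible exponents are exactly $A>2$. On semialgebraic sets no growth assumption is needed outside a proper algebraic set of skew parts. We have not settled the range $2<A\le4$ when $0^+K\cap\ker S$ is not polyhedral.
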